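# Adaptive Filtering with Set-Valued Observations – A Short Proof of Consistency via Multisymmetric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst receives the noisy outputs of $L$ linear systems in $\mathbb R^D$, driven by a common input, with the labels removed. Krishnamurthy proposed to estimate the system parameters by running LMS filters on symmetric polynomials of the outputs. How much is needed to prove that this works? We give a short proof for all $L$ and $D$, based on a transposition identity, a scalar recursion, and the continuity and growth of polynomial roots. The original theorem needs a correction: its homogeneity formula is false, and for $D\ge3$, $L\ge2$ no choice of coefficients repairs it. We make the smallest possible enlargement of the pseudo-parameter, supply an inverse map that is defined everywhere, and prove all five statements of the theorem in this form. The pseudo-observations, the objective, and the consistency and convergence conclusions are unchanged.

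## I. Introduction

The least mean squares (LMS) algorithm must be told which measurement belongs to which unknown. If the measurements arrive as an unordered set, why should an algorithm of this type still find the parameters? This question is the subject of the main theorem of Krishnamurthy [1, Theorem 2].

The model has unknown parameters $\theta_1^o,\dots,\theta_L^o\in\mathbb R^D$, known $D\times D$ input matrices $\psi(k)$, and noise vectors $v_l(k)$. At times $k=0,1,\dots$,

$$
y_l(k)=\psi(k)\,\theta_l^o+v_l(k),\qquad l\in[L]=\{1,\dots,L\}. \tag{1}
$$

Of these outputs, only the set $y(k)=\{y_1(k),\dots,y_L(k)\}$ is observed. The quantity to be estimated is the set $\theta^o=\{\theta_1^o,\dots,\theta_L^o\}$.

*Aim.* Theorem 2 of [1] makes five statements about a symmetric transform $S$:

1. The transformed observation is the transformed signal plus zero mean noise.
2. The transformed signal is linear in a pseudo-parameter.
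3. The least squares objective splits into $L$ convex problems.
4. Its global minimizer is $\theta^o$.
5. A bank of $L$ LMS filters gives estimates that converge to $\theta^o$ in probability and mean square.

Our aim is an elementary and complete proof of these statements.

*Remarks.* (i) The theorem cannot be proved exactly as printed. The formula in Statement 2 is false, and Statements 3 and 5 are built on it. Also, the inversion procedure in Statement 5 is singular at some parameter sets. Sec. II-C gives counterexamples. What we prove is the theorem with this formula and this procedure corrected.

(ii) Sets are counted with multiplicity, so repeated parameters are allowed. We write $\{\psi\theta\}=\{\psi\theta_1,\dots,\psi\theta_L\}$. A prime denotes transpose, $e_i$ is a standard unit vector, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Errors are measured by

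$$
d(\alpha,\beta)=\min_{\pi}\max_{j\in[L]}|\alpha_j-\beta_{\pi(j)}|, \tag{2}
$$

where $\pi$ ranges over the permutations of $[L]$.

(iii) As in [1, Theorem 3], convergence with a constant step size $\epsilon$ is meant in the small step size limit: $\epsilon\to0$ and $\epsilon k\to\infty$. For fixed $\epsilon$ the error need not vanish. When $L=D=1$, $\psi=1$ and the noise has variance $\sigma^2$, the mean square error tends to $\epsilon\sigma^2/(2-\epsilon)$.

### Symmetric Polynomials and Unlabeled Data. Earlier Work

Two lines of work are relevant. The first uses polynomials to remove unknown labels from an estimation problem. Kamen [2] introduced symmetric measurement equations for target tracking, and Muder and O'Neil [3] gave a multidimensional version that avoids ghost targets. The model, transform, objective and LMS approach studied here are those of [1], which builds on these papers. Symmetric polynomials are also used for regression without correspondences [4]. Vidal [5] identifies switched systems by recursively estimating the coefficients of a product of linear forms, which is close in spirit to our parametrization.

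The second line concerns coordinates for unordered sets of vectors. Our pseudo-parameters are the classical elementary multisymmetric polynomials [6]. Tabaghi and Wang [7] recover a set from the roots of a polynomial that depends on a direction. Sorted projections are studied in [8], and Kubo [9] reconstructs a set by finding each coordinate separately and then testing candidates. The counting of order changes used in Sec. III appears, for planar projections, in [10]. Our inverse maps draw on these ideas.

The mean square recursion for LMS with independent data is standard [11], and we derive it in full. We know of no proof of [1, Theorem 2] other than the original argument, and of no earlier correction.

### A. Main Idea. Move the Input onto the Direction

Encode a set $\theta$ by the polynomial $\prod_j(s+u'\theta_j)$, where the direction $u\in\mathbb R^D$ is a free variable. Then

$$
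\prod_{j=1}^L\big(s+u'(\psi\theta_j)\big)=\prod_{j=1}^L\big(s+(\psi'u)'\theta_j\big). \tag{3}
$$

So the input only changes the point at which a fixed polynomial is evaluated. Evaluation is linear in the coefficients, and therefore we have a linear regression.

The transform of [1] restricts $u$ to the curve $(1,t,\dots,t^{D-1})'$. The restricted polynomial still determines the set, and we keep it for the observations. But $\psi'$ moves the curve, so the unknown polynomial must be parametrized in all directions. Doing so replaces the index calculation of [1] by (3) and also removes its error.

### B. Main Results and Organization

1. Sec. II states the corrected theorem (Theorem 1) and compares the two proofs. Proposition 1 shows that our pseudo-parameter has the least possible dimension.
2. Sec. III is a complement on computational cost. If the input is invertible with positive probability, the same proof applies to a normalized filter of polynomial size.
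3. The Appendix contains the proofs. The whole proof of Theorem 1 is in Appendix A, and it uses no result of [1].

## II. Adaptive Filtering with Anonymized Observations

We treat all $D\ge1$ together, so the scalar result [1, Theorem 1] is included.

### A. Symmetric Transform, Objective and Inverse Map

Throughout, a polynomial is identified with its vector of coefficients, and we omit $k$ when possible. Let $\tau(t)=(1,t,\dots,t^{D-1})'$. The transform of [1], indexed by degree as in [1, Eq. (17)], is

$$
S\{\alpha\}(s,t)=\prod_{j=1}^L\big(s+\tau(t)'\alpha_j\big)=s^L+\sum_{l=1}^L S_l\{\alpha\}(t)\,s^{L-l}. \tag{4}
$$

The pseudo-observations are $z_l=S_l\{y\}$, and the objective of [1] is

$$
J(\theta)=\sum_{l=1}^L\mathbb E\,\big|z_l-S_l\{\psi\theta\}\big|^2. \tag{5}
$$

Let $\mathcal H_l$ be the space of real homogeneous polynomials of degree $l$ in $u\in\mathbb R^D$, and let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_L$. Define the pseudo-parameter $\Lambda\{\theta\}\in\mathcal H$ by

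$$
\prod_{j=1}^L(s+u'\theta_j)=s^L+\sum_{l=1}^L\Lambda_l\{\theta\}(u)\,s^{L-l},\qquad \lambda^o=\Lambda\{\theta^o\}. \tag{6}
$$

For $D\le2$, the coefficient vectors of $\Lambda_l\{\theta\}$ and $S_l\{\theta\}$ coincide, so this is the pseudo-parameter of [1].

The regression matrix $\Psi_l$ is the matrix of the linear map

$$
(\Psi_lf)(t)=f\big(\psi'\tau(t)\big),\qquad f\in\mathcal H_l. \tag{7}
$$

Its column for the monomial $u_{i_1}\cdots u_{i_l}$ is the convolution of columns $i_1,\dots,i_l$ of $\psi$. Put $\Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_L)$ and $Q=\mathbb E\{\Psi'\Psi\}$. Let $\Pi$ be the orthogonal projection onto the range of $Q$.

**Example.** For $L=D=2$, we have $\Psi_1=\psi$ and

$$
\Psi_2=\begin{bmatrix}\psi_{11}^2&\psi_{11}\psi_{12}&\psi_{12}^2\\ 2\psi_{11}\psi_{21}&\psi_{11}\psi_{22}+\psi_{12}\psi_{21}&2\psi_{12}\psi_{22}\\ \psi_{21}^2&\psi_{21}\psi_{22}&\psi_{22}^2\end{bmatrix}.
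$$

*The inverse map.* An estimate $\lambda\in\mathcal H$ need not equal $\Lambda\{\theta\}$ for any $\theta$. To obtain a set from it, we find each coordinate separately and then discard the wrongly matched ("ghost") sets.

Fix a basis $b_1,\dots,b_D$ of $\mathbb R^D$ such that $\kappa_l(b_i)=0$ for all $\kappa\in\ker Q$ and all $l,i$. Lemma 1 in the Appendix constructs one. If $Q$ is invertible, the standard basis will do. Define $G(\lambda)$ in three steps.

(i) For each $i$, factor over $\mathbb C$

$$
s^L+\sum_{l=1}^L\lambda_l(b_i)\,s^{L-l}=\prod_{j=1}^L(s+\xi_{ij}), \tag{8}
$$

and let $r_{i1}\le\dots\le r_{iL}$ be the sorted real parts of the $\xi_{ij}$.

(ii) For each tuple of permutations $\pi=(\pi_1,\dots,\pi_D)$, form the candidate set $\alpha^\pi(\lambda)$ by solving

$$
b_i'\,\alpha_j^\pi=r_{i,\pi_i(j)},\qquad i\in[D],\ j\in[L]. \tag{9}
$$

(iii) Let $G(\lambda)$ be the candidate with the smallest residual $|\Pi(\Lambda\{\alpha^\pi\}-\lambda)|$. Break ties by a fixed ordering of the tuples.

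### B. Main Result. Consistency and Convergence

We use two assumptions.

**(A1)** The tuples $(\psi(k),v_1(k),\dots,v_L(k))$ are iid in $k$, and $\psi,v_1,\dots,v_L$ are independent. Also $\mathbb Ev_l=0$, $\mathbb E|v_l|^2<\infty$ and $\mathbb E\|\psi\|^{2L}<\infty$.

**(A2)** Noise-free data identify the parameter set: if $\{\psi\theta\}=\{\psi\theta^o\}$ with probability one (w.p.1), then $\theta=\theta^o$.

As shown in Sec. II-C, (A2) is necessary, and it holds automatically for the input model of [1].

**Theorem 1.** *Assume (A1) and (A2) for the model (1). Then:*

1. *The pseudo-observations satisfy*
$$
z_l=S_l\{\psi\theta^o\}+w_l,\qquad \mathbb E\{w_l\mid\psi\}=0,\qquad l\in[L]. \tag{10}
$$

2. *For every matrix $\psi$ and every set $\theta$,*
$$
S_l\{\psi\theta\}=\Psi_l\,\Lambda_l\{\theta\},\qquad l\in[L]. \tag{11}
$$

3. *The objective is $J(\theta)=\sum_lJ_l(\Lambda_l\{\theta\})$, where*
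$$
J_l(\lambda_l)=\mathbb E|z_l-\Psi_l\lambda_l|^2 \tag{12}
$$
*is a convex quadratic on $\mathcal H_l$. Minimizers $\lambda_l^*$ of these $L$ decoupled problems exist, and any choice of them satisfies $G(\lambda^*)=\theta^o$.*

4. *The set $\theta^o$ is the unique global minimizer of $J$.*

5. *Suppose $\mathbb E\|\psi\|^{4L}<\infty$. From any $\lambda(0)\in\mathcal H$, run the $L$ decoupled filters*
$$
\lambda_l(k+1)=\lambda_l(k)+\epsilon\,\Psi_l(k)'\big(z_l(k)-\Psi_l(k)\lambda_l(k)\big), \tag{13}
$$
*and set $\theta(k)=G(\lambda(k))$. There are constants $q,\epsilon_0>0$ and $c<\infty$ such that, for $0<\epsilon\le\epsilon_0$ and all $k$,*
$$
\mathbb E\big|\Pi(\lambda(k)-\lambda^o)\big|^2\le e^{-q\epsilon k}\,|\lambda(0)-\lambda^o|^2+c\,\epsilon. \tag{14}
$$
*As $\epsilon\to0$ and $\epsilon k\to\infty$, we have $d(\theta(k),\theta^o)\to0$ in mean square and in probability.*

### C. Discussion of Theorem 1

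*1) Assumptions.* (A1) spells out the model of [1], with the input moment that makes (5) finite. The additional moment in Statement 5 gives the regressor $\Psi$ a finite fourth moment. The convergence theorem invoked in [1] asks for more, namely a bounded regressor or a moment of order greater than four.

Assumption (A2) cannot be weakened. If it fails, another set has the same cost as $\theta^o$, so Statement 4 fails. It holds for every $\theta^o$ whenever $P(\det\psi\ne0)>0$, since we can then multiply by $\psi^{-1}$. This covers $\psi=I$. It also covers the standing input model of [1], in which the entries are iid with zero mean and variance $\sigma^2>0$. In that case the $D!$ terms of the determinant are orthogonal, so $\mathbb E(\det\psi)^2=D!\,\sigma^{2D}>0$.

If $\psi$ has a density, then $Q$ is invertible. Indeed, for $\kappa\in\ker Q$, setting $t=0$ in (7) shows that each $\kappa_l$ vanishes w.p.1 at the first row of $\psi$, so $\kappa=0$. Then $\Pi=I$, and $G$ needs no further knowledge of the input law.

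*2) Why the homogeneity formula must change.* Eq. (25) of [1] expresses $S_l\{\psi\theta\}$ as a matrix depending on $\psi$ times $S_l\{\theta\}$. Take $L=2$, $D=3$ and

$$
\theta=\{e_1,-e_3\},\qquad \bar\theta=\{e_2,-e_2\},\qquad \psi=\operatorname{diag}(1,2,1).
$$

Then

$$
S_2\{\theta\}=S_2\{\bar\theta\}=-t^2,\qquad S_2\{\psi\theta\}=-t^2,\qquad S_2\{\psi\bar\theta\}=-4t^2.
$$

So no such matrix exists. Padding the sets with zeros extends the example to all $L\ge2$, $D\ge3$.

The error carries over to the printed Statements 3 and 5. Use this constant input and zero noise. Least squares solutions, and LMS iterates started at zero, scale with the data $z_2$. They therefore cannot recover the same value $-t^2$ for both sets.

For $D=2$ a matrix does exist, namely (7), but the printed entries are incorrect. In the example of Sec. II-A, [1, Eqs. (25), (26)] give $2\psi_{11}\psi_{12}$ in the first row of $\Psi_2$.

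The next result shows that no smaller pseudo-parameter can replace ours in Statement 2.

**Proposition 1.** *Fix $l\in[L]$. Suppose $S_l\{\psi\theta\}=A(\psi)\,m(\theta)$ for all $\psi$ and $\theta$, where $A(\psi)$ is a matrix and $m(\theta)\in\mathbb R^n$. Then $n\ge\binom{D+l-1}{l}=\dim\mathcal H_l$.*

*3) Why the inverse map must change.* The procedure in [1, Eqs. (31), (32)] finds the first coordinates $\theta_{j1}$ from a polynomial equation and the other coordinates from linear systems. The columns of these systems are the polynomials $\prod_{i\ne j}(s+\theta_{i1})$, $j\in[L]$. They are linearly independent exactly when the first coordinates are distinct. For $L=D=2$ and $\theta^o=\{e_2,-e_2\}$, the system reduces to the single equation $\theta_{12}+\theta_{22}=0$.

If the first coordinates of $\theta^o$ are distinct, that procedure is continuous near $S\{\theta^o\}$. If also $Q$ is invertible, it may be applied to the polynomials $\lambda_l(k)(\tau(t))$, and (14) gives convergence in probability. The map $G$ needs neither restriction and also gives mean square convergence.

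*4) Comparison of the proofs.*

| Statement | Argument in [1] | Argument here |
|---|---|---|
| 1 | Expansion of the noise over subsets of $[L]$ | Mean of a product of independent factors |
| 2 | Regrouping of symmetric index sums, written for $L=3$ | Identity (3), for all $L$ and $D$ |
| 3, 4 | Least squares and unique factorization in two variables | Least squares and roots in one variable |
| 5, for $\lambda(k)$ | Stochastic approximation theory quoted from [12] | One scalar recursion |
| 5, for $\theta(k)$ | Differentiability of roots, which requires simple roots | Continuity of roots and Cauchy's bound |

## III. A Filter of Polynomial Size for Invertible Inputs

Theorem 1 keeps the objective of [1] and allows any identifying input. The price is a pseudo-parameter with $\binom{L+D}{D}-1$ entries and a search over up to $(L!)^{D-1}$ distinct candidates. Both costs can be avoided if $P(\det\psi\ne0)>0$ and we normalize the observations first.

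Let $g$ be the minimum of $1$ and the smallest singular value of $\psi$. Put $B=g\,\psi^{-1}$, with $B=0$ when $\psi$ is singular. Let $\mu_l(k)$ be a polynomial in $t$ of degree at most $l(D-1)$, updated by

$$
\mu_l(k+1)=\mu_l(k)+\epsilon\,g(k)^l\big(S_l\{B(k)y(k)\}-g(k)^l\mu_l(k)\big). \tag{15}
$$

This filter estimates the $O(L^2D)$ pseudo-parameters $S_l\{\theta^o\}$ of [1].

For real $t$, let $r_1(t)\le\dots\le r_L(t)$ be obtained from $s^L+\sum_l\mu_l(t)s^{L-l}$ as in step (i) of Sec. II-A. Put $N=\binom L2(D-1)$. For $n=0,\dots,N$, define a candidate $\alpha^n$ by polynomial interpolation:

$$
\tau(t)'\alpha_j^n=r_j(t),\qquad t=nD+1,\dots,nD+D,\quad j\in[L].
$$

Let $\bar G(\mu)$ be the first candidate that minimizes $\sum_l|S_l\{\alpha^n\}-\mu_l|^2$.

**Corollary 1.** *Assume (A1), without its moment condition on $\psi$, and let $P(\det\psi\ne0)>0$. For every $\theta^o$ and $\mu(0)$, we have $d(\bar G(\mu(k)),\theta^o)\to0$ in mean square and in probability as $\epsilon\to0$ and $\epsilon k\to\infty$.*

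Neither (15) nor $\bar G$ uses the law of the input.

## IV. Conclusions

Leaving the direction $u$ free turns estimation from anonymized sets into linear regression through the identity (3). Consistency then follows from orthogonality, and convergence from one recursion and a continuity argument. This proves the main theorem of [1] with the corrections explained in Sec. II-C. We have not examined the separate results of [1] on asymptotic covariance, tracking and Blackwell dominance.

## Appendix: Proofs

### A. Proof of Theorem 1

Below, $C$ denotes a finite constant that does not depend on $\epsilon$, $k$ or $\lambda$.

**Statement 1.** Given $\psi$, the vectors $y_j$ are independent with means $\psi\theta_j^o$. Hence, coefficient by coefficient,

$$
\mathbb E\Big\{\prod_j\big(s+\tau(t)'y_j\big)\,\Big|\,\psi\Big\}=\prod_j\big(s+\tau(t)'\psi\theta_j^o\big).
$$

This is (10). With $w=(w_1,\dots,w_L)$, definitions (4) and (7) also give

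$$
|w|\le C(1+\|\psi\|)^L\prod_j(1+|v_j|),\qquad \|\Psi\|\le C(1+\|\psi\|)^L. \tag{16}
$$

By independence, $\mathbb E|w|^2$ and $Q$ are finite.

**Statement 2.** Put $u=\tau(t)$ in (3) and compare the coefficients of $s^{L-l}$. This gives $S_l\{\psi\theta\}(t)=\Lambda_l\{\theta\}(\psi'\tau(t))$, which is (11).

**Statements 3 and 4.** Substituting (11) into (5) gives $J(\theta)=\sum_lJ_l(\Lambda_l\{\theta\})$. Since $z=\Psi\lambda^o+w$ and $\mathbb E\{w\mid\psi\}=0$,

$$
\sum_lJ_l(\lambda_l)=\mathbb E|w|^2+(\lambda-\lambda^o)'Q(\lambda-\lambda^o). \tag{17}
$$

So the minimizers $\lambda^*$ are the solutions of $\Pi(\lambda^*-\lambda^o)=0$.

Next, $S$ is injective on sets. Suppose $S\{\alpha\}=S\{\beta\}$. For each real $t$, comparing roots in $s$ gives a permutation $\pi$ with $\tau(t)'(\alpha_j-\beta_{\pi(j)})=0$ for all $j$. One permutation serves infinitely many $t$. For that permutation these polynomials in $t$ vanish identically, so $\alpha=\beta$.

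Because $\kappa'Q\kappa=\mathbb E|\Psi\kappa|^2$, we have $\Pi\kappa=0$ if and only if $\Psi\kappa=0$ w.p.1. Therefore (11), injectivity and (A2) give

$$
\Pi(\Lambda\{\theta\}-\lambda^o)=0\iff S\{\psi\theta\}=S\{\psi\theta^o\}\ \text{w.p.1}\iff\theta=\theta^o. \tag{18}
$$

With (17), this proves Statement 4. The remaining claim $G(\lambda^*)=\theta^o$ follows by letting $\eta\to0$ in the next lemma.

**Lemma 1.** *The basis required in the definition of $G$ exists. For every $\eta>0$ there is $C_\eta<\infty$ such that*

$$
d(G(\lambda),\theta^o)\le\eta+C_\eta\,|\Pi(\lambda-\lambda^o)|\qquad\text{for all }\lambda\in\mathcal H. \tag{19}
$$

*Proof.* Consider the vectors $a'\tau(t)$, with $t$ real and $a$ in the support of $\psi$. They span $\mathbb R^D$. Otherwise some $h\ne0$ would satisfy $\psi h=0$ w.p.1, and translating $\theta^o$ by $h$ would contradict (A2). If $\kappa\in\ker Q$, then $\Psi\kappa=0$ w.p.1, so by continuity every $\kappa_l$ vanishes at all these vectors. Any basis chosen from them is therefore suitable.

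Adding an element of $\ker Q$ to $\lambda$ changes neither the candidates nor their residuals. So we may assume that $\lambda-\lambda^o=\Pi(\lambda-\lambda^o)$.

We use two classical facts [13]. The roots of $s^L+\sum_la_ls^{L-l}$ have modulus at most $1+\max_l|a_l|$ (Cauchy's bound). Also, as a set with multiplicity, they depend continuously on $(a_l)$. Hence each candidate and its residual are continuous in $\lambda$, and

$$
d(G(\lambda),\theta^o)\le C\,(1+|\lambda-\lambda^o|). \tag{20}
$$

Call a tuple $\pi$ *correct* if $\alpha^\pi(\lambda^o)=\theta^o$. At $\lambda^o$, the numbers $\xi_{ij}$ in (8) are the $b_i'\theta_j^o$, so a correct tuple exists. By (18), the residual at $\lambda^o$ is zero for correct tuples and positive for all others. There are finitely many tuples, so near $\lambda^o$ step (iii) always selects a correct one.

Thus there is $\delta>0$ such that $d(G(\lambda),\theta^o)\le\eta$ whenever $|\lambda-\lambda^o|\le\delta$. For $|\lambda-\lambda^o|>\delta$, (20) gives (19) with $C_\eta=C(1+1/\delta)$. $\square$

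**Statement 5.** By (16) and independence, $c_1=\mathbb E\|\Psi\|^4$ and $c_2=\mathbb E|\Psi'w|^2$ are finite. By (18), $Q\ne0$. Let $q$ be its smallest positive eigenvalue, and note that $q^2\le(\mathbb E\|\Psi\|^2)^2\le c_1$.

Put $\tilde\lambda(k)=\Pi(\lambda(k)-\lambda^o)$. Since $\Psi\Pi=\Psi$ w.p.1, (13) becomes

$$
\tilde\lambda(k+1)=\big(I-\epsilon\,\Psi(k)'\Psi(k)\big)\tilde\lambda(k)+\epsilon\,\Psi(k)'w(k).
$$

Take the squared norm and then the conditional expectation $\mathbb E_k$ given the data before time $k$. The pair $(\psi(k),w(k))$ is independent of those data, so the cross term vanishes by (10). Since $\tilde\lambda(k)$ lies in the range of $Q$, we obtain, for $\epsilon\le\epsilon_0=q/c_1$,

$$
\begin{aligned}
\mathbb E_k|\tilde\lambda(k+1)|^2&\le(1-2\epsilon q+\epsilon^2c_1)\,|\tilde\lambda(k)|^2+\epsilon^2c_2\\
&\le(1-\epsilon q)\,|\tilde\lambda(k)|^2+\epsilon^2c_2.
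\end{aligned} \tag{21}
$$

Here $0\le1-\epsilon q\le e^{-\epsilon q}$. Taking expectations and iterating gives (14) with $c=c_2/q$. Finally, by (19),

$$
\mathbb E\,d(\theta(k),\theta^o)^2\le2\eta^2+2C_\eta^2\,\mathbb E|\tilde\lambda(k)|^2.
$$

Let $\epsilon\to0$ and $\epsilon k\to\infty$, and then let $\eta\to0$. This proves convergence in mean square, and hence in probability. $\blacksquare$

*Remark.* In [1, Theorem 3], convergence in probability is phrased uniformly over a time window. After the initial transient, this also follows from (21). Let $n=k+\lfloor T/\epsilon\rfloor$. The process $|\tilde\lambda(j)|^2+(n-j)\epsilon^2c_2$, $k\le j\le n$, is a nonnegative supermartingale, so the maximal inequality gives

$$
P\Big(\max_{k\le j\le n}|\tilde\lambda(j)|\ge\delta\Big)\le\frac{\mathbb E|\tilde\lambda(k)|^2+T\epsilon c_2}{\delta^2}.
$$

The right side tends to zero for fixed $T$ and $\delta$, and (19) transfers the conclusion to $\theta(j)$.

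### B. Proof of Proposition 1

Take $\theta=\{e_{i_1},\dots,e_{i_l},0,\dots,0\}$. The constant coefficient of $S_l\{\psi\theta\}$ is $\psi_{1i_1}\cdots\psi_{1i_l}$. So the $n$ functions in the corresponding row of $A(\psi)$ span a space that contains every monomial of degree $l$ in $\psi_{11},\dots,\psi_{1D}$. These $\binom{D+l-1}{l}$ monomials are linearly independent. $\blacksquare$

### C. Proof of Corollary 1

Put $\mu_l^o=S_l\{\theta^o\}$. Given $\psi$, the vectors $By_j=g\theta_j^o+Bv_j$ are independent with means $g\theta_j^o$. As in Statement 1,

$$
S_l\{By\}=g^l\mu_l^o+\bar w_l,\qquad \mathbb E\{\bar w_l\mid\psi\}=0.
$$

Since $g\le1$ and $\|B\|\le1$, we have $\mathbb E|\bar w_l|^2<\infty$. The regressor $\operatorname{diag}(g^lI)$ is bounded, and its second moment matrix is invertible because $P(g>0)>0$. So the derivation of (21) applies with $\Pi=I$ and gives $\mathbb E|\mu(k)-\mu^o|^2\to0$.

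It remains to prove the analogue of (19) for $\bar G$. The candidates are again continuous and grow at most linearly. By injectivity of $S$, a candidate has zero residual at $\mu^o$ exactly when it equals $\theta^o$. So the proof of Lemma 1 applies once we show that some candidate at $\mu^o$ equals $\theta^o$.

The nonzero polynomials among $\tau(t)'(\theta_i^o-\theta_j^o)$, $i<j$, have at most $N$ real zeros in total. One of the $N+1$ disjoint intervals $[nD+1,nD+D]$ contains none of them. On that interval, a single relabeling puts the values $\tau(t)'\theta_j^o$ in nondecreasing order for all $t$. After this relabeling, $r_j(t)=\tau(t)'\theta_j^o$ at all $D$ nodes, so $\alpha^n=\theta^o$. The last step of Statement 5 completes the proof. $\blacksquare$
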